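\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]

\newcommand{\eqnref}[1]{Eqn.~(\ref{#1})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\erf}{erf}
\renewcommand{\labelenumi}{(\roman{enumi})}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title{Nonexistence of Pure Markov Equilibria in Dynamic Bertrand Oligopoly with Many Firms and Independent Demand Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the continuous time Bertrand oligopoly of Ledvina and Sircar, in which firms with finite lifetime capacities set prices for imperfect substitutes under linear demand. We take the demand shocks to be independent Brownian motions with a common positive volatility. For every positive degree of substitutability, every discount rate and every such volatility, we prove that the game has no Nash equilibrium in pure stationary Markov strategies once there are enough firms. Three firms are enough when the goods are sufficiently close substitutes. The result holds from every vector of positive initial capacities, for arbitrary measurable strategies, and also for $\varepsilon$-equilibria with $\varepsilon$ small. The proof uses a small capacity expansion that every equilibrium would have to satisfy. On the other hand, an equilibrium exists for two firms when volatility is large, and for any fixed number of firms when substitutability is weak.
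\end{abstract}

\section{Introduction}

We study price competition among firms that each have a finite amount to sell. In such a market a firm gains something from a rival's sale, because the sale brings that rival's exit closer. Ledvina and Sircar \cite{LS} model this as a nonzero-sum stochastic differential game in which lifetime capacities are depleted by noisy demand. They analyze the duopoly asymptotically and numerically, and they derive the Hamilton--Jacobi--Bellman (HJB) system for $N$ firms under the assumption that every firm has positive demand. They conclude that consumers do best when many firms of similar size sell close substitutes. They leave open whether an equilibrium exists, and what happens in the dynamic game when a firm is priced out of the market.

In this paper, we show that there is a limit to how far their analysis can be extended. Suppose demand is linear and the shocks are independent with a common positive volatility. Then, whatever the other parameters, the game with sufficiently many firms has no equilibrium in the class used in \cite{LS}, namely pure stationary Markov strategies. If the goods are close enough substitutes, it has none with three or more firms. We assume neither smoothness nor symmetry of the strategies. In fact we prove a lower bound: from any positive initial capacities, there is an $\varepsilon>0$ such that every profile of such strategies leaves some firm a deviation worth at least $\varepsilon$.

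The usual existence theorems for nondegenerate stochastic differential games, such as those of Bensoussan and Frehse \cite{BF} and Hamad\`ene, Lepeltier and Peng \cite{HLP}, start from a continuous selection of equilibria of the static game formed by the Hamiltonians. Rigorous work on exhaustible capacities has concentrated on the mean field version of Chan and Sircar \cite{CS}. Graber and Bensoussan \cite{GB} prove existence of classical solutions there. Graber and Mouzouni \cite{GM} obtain approximate equilibria of a finite-player Cournot game of the type introduced by Harris, Howison and Sircar \cite{HHS}. We know of no published result that settles existence in the finite-player price game. With constant marginal costs, the static price game does have a pure equilibrium, although Cumbul and Vir\'ag \cite{CV} show that it need not be unique.

The incentive to let a rival sell out goes back to Dudey \cite{Du}; see also Mart\'inez-de-Alb\'eniz and Talluri \cite{MT}. The closest work is that of Betancourt, Horta\c{c}su, \"Ory and Williams \cite{BHOW}. For differentiated goods with discrete inventories and a deadline, they study stage games in which a firm values its rivals' sales, and give conditions for a pure Markov equilibrium to exist. That it matters to a player \emph{which} rival wins is the theme of Jehiel and Moldovanu \cite{JM} in auctions. Our static game has both features. The difficulty is that we cannot choose its parameters. They are the derivatives of unknown value functions, and we must show that no equilibrium can keep them away from the bad values.

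In Section \ref{sec:static}, we give conditions under which the static game has no pure equilibrium. In Section \ref{sec:diff}, we set up the differential game, expand the value functions of a hypothetical equilibrium at small capacities, and find a state where those conditions hold. This proves the main result, Theorem \ref{thm:main}. In Section \ref{sec:exist}, we show that its restrictions on the number of firms cannot be dropped. We conclude in Section \ref{sec:conc}.

\section{Static Bertrand Game with Externalities}\label{sec:static}

We first analyze the game that the firms play at each instant. Throughout, equilibrium means Nash equilibrium in pure strategies.

\subsection{Linear Demand}

The linear system of \cite[Section 2.2]{LS} is the demand of a consumer who maximizes
\[
\alpha\sum_i q_i-\frac12\Big(\beta\sum_i q_i^2+\gamma\sum_{i\ne j}q_iq_j\Big)-\sum_i p_iq_i
\]
over $q\geq0$, where $\alpha>0$ and $0<\gamma<\beta$. We choose units so that $\alpha=\beta=1$, and put $\eta=(1-\gamma)/\gamma$. By the Kuhn--Tucker conditions, the demands are
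\begin{equation}\label{demand}
D_i(p)=\frac{(\lambda-p_i)^+}{1-\gamma},\qquad\text{where}\qquad \sum_{j=1}^N(\lambda-p_j)^+=\eta(1-\lambda).
\end{equation}
These are the actual demands of \cite{LS}. They are continuous in $p$. We call $\lambda=1-\gamma\sum_jD_j\in(0,1]$ the \emph{choke level}. A price above $1$ has the same effect as the price $1$, so we take prices in $[0,1]$. Then $0\le D_i\le 1-p_i$.

Given a real $N\times N$ matrix $c$, let $\Gamma(c)$ be the game with payoffs
\begin{equation}\label{payoff}
\Pi_i(p;c)=p_iD_i(p)-\sum_{j=1}^Nc_{ij}D_j(p).
\end{equation}
Thus $c_{ii}$ is the marginal cost of firm $i$, and $e_{ij}\triangleq-c_{ij}$, for $j\ne i$, is its benefit from a sale by firm $j$. By continuity and compactness, the equilibrium correspondence has a closed graph, and the set of $c$ for which $\Gamma(c)$ has no equilibrium is open.

For a set $J$ of rivals of firm $i$, define
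\begin{equation}\label{SJ}
\theta_J=\frac1{\eta+|J|},\qquad S_i^J=c_{ii}+\theta_J\sum_{j\in J}e_{ij}.
\end{equation}
This is the firm's effective cost when the rivals that lose sales to it are those in $J$. When $J$ contains all its rivals we write $\theta$ and $S_i$; these $S_i$ are the shadow costs of \cite[Appendix C]{LS}. Note that $\theta_J\ge\theta$ and $\theta_J|J|\le1$. We also put
\[
\kappa=\eta\theta=1-(N-1)\theta,\qquad K_{ij}=e_{ij}-\theta\sum_{l\ne i}e_{il}.
\]
Since $1/\theta-1/\theta_J$ is the number of rivals outside $J$,
\begin{equation}\label{SK}
S_i^J=S_i-\theta_J\sum_{j\notin J\cup\{i\}}K_{ij}.
\end{equation}
Finally, let $\lambda^\star$ be the solution of
\begin{equation}\label{lstar}
\sum_{j=1}^N(\lambda^\star-S_j)=(2+\theta)\eta(1-\lambda^\star).
\end{equation}

\subsection{Nash Equilibrium}

For a price vector with choke level $\lambda$, write $m_i=(\lambda-p_i)^+$. Let $A=\{j:p_j<\lambda\}$ be the set of \emph{active} firms, and let $\bar A=\{j:p_j\le\lambda\}$. We place no restriction on the prices of inactive firms.

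\begin{lemma}\label{lem:foc}
Suppose all the $S_i^J$ are positive. In any equilibrium of $\Gamma(c)$:
\begin{enumerate}
\item if $i\in A$ and $J=\bar A\setminus\{i\}$, then $(2+\theta_J)m_i\le\lambda-S_i^J$;
\item if $i\notin A$, then $\lambda\le S_i^A$;
\item if all firms are active, then $(2+\theta)m_i=\lambda-S_i$ for all $i$, and $\lambda=\lambda^\star$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the prices of the rivals of firm $i$, and let $m(z)=\eta(1-z)-\sum_{j\ne i}(z-p_j)^+$. This function is decreasing and $m(\lambda)=m_i$. Whenever $0\le m(z)\le z$, the firm can produce the choke level $z$ by charging $z-m(z)$. Its payoff, multiplied by $1-\gamma$, is then
\[
\big(z-m(z)-c_{ii}\big)m(z)+\sum_{j\ne i}e_{ij}(z-p_j)^+.
\]
The choice $z=\lambda$ gives the equilibrium payoff. The one-sided derivatives there are
\[
\theta_J^{-1}\big[(2+\theta_J)m_i-\lambda+S_i^J\big],
\]
with $J=\bar A\setminus\{i\}$ on the right and $J=A\setminus\{i\}$ on the left.

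An active firm can raise $z$, which gives (i). An inactive firm can lower $z$ because $\lambda>0$, which gives (ii). By (i), an active firm has a positive price, so it can lower $z$ as well. If all firms are active, the two derivatives agree and must vanish. Summing over $i$ and using \eqnref{demand} completes (iii).
\end{proof}

Fix $s\in(0,1)$. With $n$ firms, a common cost $s$ and no externalities, the equations in (iii) give the following value of $m_i$ and profit per firm:
\[
\bar m_n=\frac{\eta(1-s)}{n+(2+\theta)\eta},\qquad \pi_n=\frac{(1+\theta)\bar m_n^2}{1-\gamma},\qquad\text{where }\theta=\frac1{\eta+n-1}.
\]
Both $(1+\theta)\bar m_n$ and $\bar m_n/(1-\gamma)$ are at most $1$, so $\pi_n\le1$. Moreover,
\begin{equation}\label{pi}
\pi_1=\frac{(1-s)^2}4,\qquad \pi_2=\frac{(1-s)^2(1-\gamma)}{(2-\gamma)^2(1+\gamma)}<\pi_1,\qquad \pi_n\le\frac{2(1-\gamma)}{\gamma^2n^2}\quad(n\ge2).
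\end{equation}
These profits are stable under perturbations of $c$, uniformly in $\gamma$.

\begin{prop}[Nearly equal costs]\label{prop:stable}
Suppose there are $n$ firms and $|c_{ij}-s\one_{\{i=j\}}|\le\epsilon$ for all $i,j$. Then every equilibrium of $\Gamma(c)$ has $|\Pi_i-\pi_n|\le C\epsilon$, where $C$ depends only on $n$ and $s$.
\end{prop}

\begin{proof}
For $n=1$ the maximal payoff is $1$-Lipschitz in $c_{11}$. Let $n\ge2$, so that $\theta\le1$. We have $\Pi_i=(p_i-s)D_i+O(\epsilon)$. As the first term and $\pi_n$ are bounded, we may assume $4\epsilon<\min(s,1-s)$. Then $|S_i^J-s|\le2\epsilon$ and Lemma \ref{lem:foc} applies.

If all firms are active, part (iii) gives $|m_i-\bar m_n|\le2\epsilon$ and $p_i-S_i=(1+\theta)m_i$. Hence $\Pi_i=(1+\theta)m_i^2/(1-\gamma)+O(\epsilon)$. The claim follows because $(m_i+\bar m_n)/(1-\gamma)\le2$.

If some firm is inactive, then $\lambda\le s+2\epsilon$ by part (ii). By part (i), each active firm has $m_j\le2\epsilon$ and $|p_j-s|\le2\epsilon$. Thus $\Pi_i=O(\epsilon)$ for all $i$. Also $\eta(1-s)/2\le\eta(1-\lambda)\le2n\epsilon$, so $\pi_n\le2\bar m_n\le8\epsilon$.
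\end{proof}

We next consider a market in which firms $1$ and $2$ are both on the verge of selling, while the others have clearly lower effective costs.

\begin{theorem}\label{thm:static}
Let $N\ge3$, and suppose that:
\begin{enumerate}
\item[(a)] $S_1=S_2=\lambda^\star$;
\item[(b)] there are $0<a<b$ with $2b-a\le\lambda^\star$ such that, for all sets $J$ of rivals, $S_j^J\in[a,b]$ when $j\ge3$, and $S_i^J>b$ when $i=1,2$;
\item[(c)] $\sum_{l\ne i}|K_{li}|<\kappa(1-\lambda^\star)$ for $i=1,2$;
\item[(d)] $K_{12}>0$.
\end{enumerate}
Then $\Gamma(c)$ has no equilibrium.
\end{theorem}

\begin{proof}
Suppose there is one. Put $M=\sum_jm_j=\eta(1-\lambda)$ and $M^\star=\eta(1-\lambda^\star)$. By (a) and \eqnref{lstar},
\begin{equation}\label{Mstar}
(2+\theta)M^\star=\sum_{j\ge3}(\lambda^\star-S_j).
\end{equation}

We first show that firms $3,\dots,N$ are active. Otherwise $\lambda\le b<\lambda^\star$ by Lemma \ref{lem:foc}(ii). By Lemma \ref{lem:foc}(i), firms $1$ and $2$ are then inactive, and each $j\ge3$ has
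\[
(2+\theta)m_j\le b-a\le\lambda^\star-S_j.
\]
This gives $M\le M^\star$, contradicting $\lambda<\lambda^\star$.

Next we show that
\begin{equation}\label{lamineq}
\lambda\ge\lambda^\star,\quad\text{with strict inequality if firm $1$ or firm $2$ is active.}
\end{equation}
Let $B\subseteq\{1,2\}$ be the complement of $\bar A$, and let $\theta'=1/(\eta+N-1-|B|)$. Sum Lemma \ref{lem:foc}(i) over $A$. By \eqnref{SK}, \eqnref{Mstar} and (a),
\[
(2+\theta')M\le|A|(\lambda-\lambda^\star)+(2+\theta)M^\star+\theta'\sum_{i\in B}\sum_{l\in A}K_{li}.
\]
Since $M=M^\star-\eta(\lambda-\lambda^\star)$ and $\theta'-\theta=|B|\theta\theta'$, this becomes
\[
\big(|A|+(2+\theta')\eta\big)(\lambda-\lambda^\star)\ge\theta'\sum_{i\in B}\Big(\kappa(1-\lambda^\star)-\sum_{l\in A}K_{li}\Big).
\]
By (c), $\lambda\ge\lambda^\star$, strictly if $B$ is nonempty. If $B$ is empty and $i\in\{1,2\}$ is active, Lemma \ref{lem:foc}(i) gives $\lambda>S_i=\lambda^\star$. This proves \eqnref{lamineq}.

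There are now three cases. If firms $1$ and $2$ are both active, then $\lambda=\lambda^\star$ by Lemma \ref{lem:foc}(iii). If exactly one is active, Lemma \ref{lem:foc}(ii) for the other gives $\lambda\le\lambda^\star$. If neither is active, Lemma \ref{lem:foc}(ii) for firm $1$ gives $\lambda\le\lambda^\star-\theta_AK_{12}<\lambda^\star$. Each case contradicts \eqnref{lamineq}.
\end{proof}

\subsection{Discussion of the Static Game}

Condition (d) says that firm $1$ finds it cheaper to enter when its entry takes no sales from firm $2$. So if both stay out, firm $1$ wants to come in. If only one of them is in, the choke level is high enough to attract the other. There is no room for both. For example, the theorem applies to $N=3$ and $\gamma=1/2$ with
\[
c_{11}=c_{22}=0.78,\qquad c_{33}=1/3,\qquad e_{12}=e_{21}=0.06,
\]
and all other entries zero. Here $\lambda^\star=0.8$ and $K_{12}=K_{21}=0.04$.

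In the static game of \cite{LS}, the matrix $c$ is diagonal and every $K_{ij}$ vanishes. Their reduction of the HJB system to that game assumes that all firms sell. \eqnref{SK} shows what changes when some do not: the shadow costs depend on who is selling.

\section{Differential Game}\label{sec:diff}

The state is the vector $x\in[0,\infty)^N$ of remaining capacities, and $I(x)=\{j:x_j>0\}$ is the set of firms in business. Their demands are given by \eqnref{demand}, with the sum taken over $I(x)$. The other firms have zero demand. A \emph{Markov strategy} is a Borel function $p_i:[0,\infty)^N\to[0,1]$, so it is pure and stationary. Under a profile $p$, the capacities follow
\[
dX_i(t)=-D_i\big(p(X(t))\big)\,dt+\sigma\,dW_i(t)
\]
until they reach zero, where they remain. We assume that $\sigma>0$ and that the Brownian motions $W_i$ are independent. The drift is bounded, so Girsanov's theorem gives a unique weak solution, which is Markov. For a discount rate $r>0$, the payoff of firm $i$ is
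\[
V_i^p(x)=\E_x\int_0^\infty e^{-rt}p_i(X(t))\,D_i\big(p(X(t))\big)\,dt.
\]
This is the game of \cite[Section 3 and Appendix C]{LS}.

Measure prices in units of $\alpha$, time in units of $(\sigma\beta/\alpha)^2$ and capacity in units of $\sigma^2\beta/\alpha$. Then $\alpha=\beta=\sigma=1$, which we assume from now on. Our $\gamma$ and $r$ stand for the original $\gamma/\beta$ and $r(\sigma\beta/\alpha)^2$.

The largest gain from a unilateral Markov deviation is
\[
\mathcal G(x,p)=\max_i\,\sup_{p_i'}\big\{V_i^{(p_i',p_{-i})}(x)-V_i^p(x)\big\}.
\]
The profile $p$ is an $\varepsilon$-equilibrium from $x$ if $\mathcal G(x,p)\le\varepsilon$. It is a \emph{Markov perfect equilibrium} if $\mathcal G(x,p)=0$ for all $x$.

\subsection{The $N$-Player HJB System}

We write the HJB system in integral form, which avoids regularity assumptions. Let $\varphi_t$ be the centered Gaussian density of variance $t$, and let $G_t(x)=\erf(x/\sqrt{2t})$. Brownian motion absorbed at zero has the kernel
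\[
Q_t(x,dy)=\big[\varphi_t(y-x)-\varphi_t(y+x)\big]dy+\big[1-G_t(x)\big]\delta_0(dy).
\]
Let $P_t$ be the product of $N$ such kernels, $R_\rho=\int_0^\infty e^{-\rho t}P_t\,dt$, and $R=R_r$. ``Almost everywhere'' refers to $\mu=(dy+\delta_0)^{\otimes N}$, which charges every face of the orthant. We write $C_b^1$ for the functions that are bounded and continuous on the \emph{closed} orthant together with their first derivatives, and $\|\cdot\|$ for the supremum norm. Derivatives at the boundary are one-sided.

\begin{lemma}\label{lem:res}
Let $f$ be a bounded Borel function. Let $b$ be a Borel vector field with $|b_j|\le\one_{\{x_j>0\}}$, and let $\E^b$ refer to the absorbed process with drift $-b$. The following hold with constants depending only on $N$ and $r$.
\begin{enumerate}
\item If $|f(y)|\le|y|^a$ a.e., where $a\in\{0,\frac12\}$, then every derivative of $P_tf$ of order $l\le3$ is bounded at $x$ by $Ct^{-l/2}(|x|+\sqrt t)^a$.
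\item $R_\rho f\in C_b^1$, with $\|\partial_jR_\rho f\|\le\sqrt{8/\rho}\,\|f\|$, and $|\nabla Rf(x)-\nabla Rf(y)|\le C\|f\|\,|x-y|^{1/2}$.
\item The function $u=R_\rho f$ satisfies $u(x)=\E_x^b\int_0^\infty e^{-\rho t}(f+b\cdot\nabla u)(X(t))\,dt$.
\item The function $u(x)=\E_x^b\int_0^\infty e^{-rt}f(X(t))\,dt$ is the unique solution in $C_b^1$ of $u=R(f-b\cdot\nabla u)$, and $\|\nabla u\|\le C\|f\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:res}.
\end{proof}

For $V=(V_1,\dots,V_N)$, let $\nabla V$ be the matrix with entries $c_{ij}=\partial_jV_i$. By part (iv), every Markov profile satisfies
\begin{equation}\label{eval}
V_i^p=RH_i^p,\qquad H_i^p(x)=\Pi_i\big(p(x);\nabla V^p(x)\big),
\end{equation}
where the static game is played by the firms in $I(x)$. Both $V_i^p$ and $H_i^p$ vanish on $\{x_i=0\}$. By part (iii), for any other profile $p'$,
\begin{equation}\label{compare}
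V_i^{p'}(x)-V_i^p(x)=\E_x'\int_0^\infty e^{-rt}\big[\Pi_i(p';\nabla V^p)-H_i^p\big](X(t))\,dt,
\end{equation}
where $\E'$ refers to the dynamics under $p'$.

The process never leaves a closed face of the orthant, and on a face of dimension $n$ the game is the $n$-firm game. Applying part (iv) on that face gives $|H_i^p(x)|\le C_{|I(x)|}$. The constants $C_1\le C_2\le\cdots$ depend on $r$, but not on $N$, $\gamma$ or $p$.

\begin{define}\label{def:gen}
A \emph{generalized solution} is a family $V_i=RH_i$, $i=1,\dots,N$, where the $H_i$ are Borel functions with $|H_i(x)|\le C_{|I(x)|}\one_{\{x_i>0\}}$ and the following property. For almost every $x\ne0$, the static game among the firms in $I(x)$ with $c_{ij}=\partial_jV_i(x)$ has an equilibrium, and $H_i(x)$ lies between the smallest and the largest equilibrium payoff of firm $i$, for each $i\in I(x)$.
\end{define}

The restriction of a generalized solution to a closed face is a generalized solution of the smaller game.

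\begin{prop}\label{prop:gen}
If $\inf_p\mathcal G(x^0,p)=0$ for some $x^0\in(0,\infty)^N$, then a generalized solution exists.
\end{prop}

\begin{proof}
Take profiles $p^n$ with $\mathcal G(x^0,p^n)\to0$, and write $V^n,H^n$ for the functions in \eqnref{eval}. The functions
\[
g_i^n(x)=\max_{z\in[0,1]}\Pi_i\big(z,p^n_{-i}(x);\nabla V^n(x)\big)-H_i^n(x)
\]
are nonnegative and uniformly bounded. Let firm $i$ deviate to the smallest maximizer, which is a Borel function of $x$. By \eqnref{compare}, the bounded random variables $Y_n=\int_0^1g_i^n(X(t))\,dt$ satisfy $\E'_{x^0}Y_n\to0$.

On the time interval $[0,1]$, the density of the driftless law with respect to the law under the deviation has second moment at most $e^N$. By the Cauchy--Schwarz inequality, the driftless expectation of $Y_n$ also tends to zero. The measure $\int_0^1P_t(x^0,\cdot)\,dt$ is equivalent to $\mu$. Hence, along a subsequence, $g_i^n\to0$ a.e.\ for every $i$.

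Along a further subsequence, $H_i^n\to H_i$ weakly$^*$ in $L^\infty(\mu)$. Put $V_i=RH_i$. The kernels of $\partial_jR$ are finite measures that are absolutely continuous with respect to $\mu$, so $\nabla V^n\to\nabla V$ pointwise. For almost every $x$, every cluster point of $p^n(x)$ is therefore an equilibrium of the static game with matrix $\nabla V(x)$. So every cluster point of $H_i^n(x)$ is an equilibrium payoff. Finally, $\liminf H_i^n\le H_i\le\limsup H_i^n$ a.e.\ by Fatou's lemma.
\end{proof}

\subsection{Monopoly Problem}

Let $\mathcal H(z)=\max_{0\le p\le1}(1-p)(p-z)$. This function is continuously differentiable with $|\mathcal H'|\le1$, and equals $((1-z)^+)^2/4$ for $z\ge-1$. On the $i$th axis, the component $V_i$ of a generalized solution satisfies
\begin{equation}\label{mono}
v=R\big(\mathcal H(v')\one_{\{x>0\}}\big).
\end{equation}

\begin{prop}\label{prop:mono}
The monopoly value function $v_M$ is the unique solution of \eqnref{mono} in $C_b^1$. Its slope $s\triangleq v_M'(0)$ depends only on $r$, and $0<v_M'\le s<1$.
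\end{prop}

\begin{proof}
Existence is the one-firm case of Lemma \ref{lem:schauder}. Let $v$ be any solution. By Lemma \ref{lem:res}(iii), $v$ is at least the payoff of every strategy, with equality for the maximizer in $\mathcal H(v')$. So $v=v_M$. Since $\mathcal H(v')$ is continuous, $v$ is twice continuously differentiable on $[0,\infty)$, and
\[
\tfrac12v''+\mathcal H(v')-rv=0,\qquad v(0)=0.
\]
The constant price $1/2$ earns $(1-e^{-\zeta x})/(4r)$, where $\zeta>0$ solves $\zeta^2+\zeta=2r$. Thus $s>0$. Expected total sales are at most $x$, so $v(x)\le x$ and $s\le1$. If $s=1$, the equation gives $v''(x)=2rx+O(x^2)$, and then $v(x)>x$ for small $x>0$. Thus $s<1$. Lastly, $w=v'$ is a bounded solution of $\frac12w''+\mathcal H'(w)w'-rw=0$ with $w(0)=s$. The Feynman--Kac formula gives $0<w\le s$.
\end{proof}

From now on, $\pi_n$ is computed with this value of $s$. We write
\[
\Delta_m=\pi_{m+1}-\pi_{m+2}
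\]
for the static profit that a firm with $m$ rivals loses when one more is added. By \eqnref{pi}, $\Delta_0>0$.

\subsection{Small Capacity Asymptotics}

We now expand an arbitrary generalized solution near the origin. The states we use have only a bounded number of nonzero coordinates, which keeps the errors uniform in $N$. The full $N\times N$ matrix $\nabla V$ is nevertheless defined at these states, and it is the limit of the matrices at nearby states where all $N$ firms are in business.

\begin{prop}\label{prop:expand}
Let $V$ be a generalized solution. Firms $2,\dots,N$ can be labeled so that the following holds. Let $0<h\le1/2$, and let $\xi\in[0,2]^N$ have at most $d$ nonzero coordinates. Put $c=\nabla V(h\xi)$ and $\ell=\frac4\pi\Delta_0\,h\log(1/h)$. Then
\begin{equation}\label{first}
c_{ii}=s-\ell\sum_{j\ne i}\xi_j+O(h),\qquad e_{ij}=\ell\xi_i+O(h),
\end{equation}
and $e_{ij}=0$ whenever $\xi_i=0$. If $\xi_1=1$, then for every $j\ge3$ with $\xi_j=0$,
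\begin{equation}\label{second}
e_{12}-e_{1j}\ge\frac{2h}{\sqrt\pi}\Lambda(h,\xi)-Ch^{3/2},
\end{equation}
where
\[
\Lambda(h,\xi)=\int_0^\infty e^{-rh^2/(2u^2)}\erf(u)\,\E\Big[\erf(\xi_2u)(\Delta_\nu-\Delta_{\nu+1})-\big(1-e^{-\xi_2^2u^2}\big)\Delta_\nu\Big]\frac{du}{u^2}
\]
and $\nu$ is a sum of independent Bernoulli variables with means $\erf(\xi_lu)$, $l\ge3$. All constants depend only on $d$ and $r$.
\end{prop}

\begin{proof}
Since $V_i$ vanishes on $\{x_i=0\}$, we have $e_{ij}=0$ when $\xi_i=0$. Every other entry $c_{ij}$ is a derivative within a closed face that contains the $i$th axis and has dimension at most $d+1$. We work on such faces, so no constant depends on $N$.

At the origin, $\partial_jV_i(0)=s\one_{\{i=j\}}$. By Lemma \ref{lem:res}(ii) and Proposition \ref{prop:stable}, almost everywhere on these faces,
\[
H_i(y)=\pi_{|I(y)|}\one_{\{y_i>0\}}+f_i(y),\qquad |f_i(y)|\le C|y|^{1/2}\one_{\{y_i>0\}}.
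\]
Accordingly we write $V_i=U_i+Z_i$, where $Z_i=Rf_i$. The function $U_i$ is explicit, while $Z_i$ depends on the unknown solution.

\emph{The term $Z_i$.} By Lemma \ref{lem:res}(i), the second derivatives of $P_tf_i$ at the origin are $O(t^{-3/4})$. By the same estimate, the error at $x$ in the first-order Taylor expansion of $\nabla P_tf_i$ about the origin is
\[
O\big(|x|^2t^{-5/4}\big)\ \text{ for }t\ge|x|^2,\qquad O\big(|x|^{1/2}t^{-1/2}+|x|t^{-3/4}\big)\ \text{ for }t\le|x|^2.
\]
Its integral over $t$ is $O(|x|^{3/2})$. Also, $P_tf_i$ vanishes on $\{x_i=0\}$, and so do its derivatives that do not involve $\partial_i$. At $x=h\xi$, we obtain
\begin{equation}\label{Z}
\partial_iZ_i(x)=\partial_iZ_i(0)+O(h),\qquad \partial_jZ_i(x)=\omega_{ij}x_i+O(h^{3/2})\quad(j\ne i),
\end{equation}
where $\omega_{ij}=\int_0^\infty e^{-rt}\partial_i\partial_jP_tf_i(0)\,dt=O(1)$. The number $\omega_{ij}$ depends only on the restriction of $f_i$ to the closed face spanned by axes $i$ and $j$. We label the firms so that
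\begin{equation}\label{label}
\omega_{12}=\min_{j\ne1}\omega_{1j}.
\end{equation}

\emph{The term $U_i$.} Under the driftless law, the firms survive to time $t$ independently, with probabilities $G_t(x_l)$. Let $\nu_i$ count the survivors other than $i$, and $\nu_{ij}$ those other than $i$ and $j$. Then $U_i=\int_0^\infty e^{-rt}G_t(x_i)\,\E\pi_{1+\nu_i}\,dt$, and
\begin{equation}\label{U}
\partial_iU_i=\int_0^\infty e^{-rt}G_t'(x_i)\,\E\pi_{1+\nu_i}\,dt,\qquad
-\partial_jU_i=\int_0^\infty e^{-rt}G_t(x_i)G_t'(x_j)\,\E\Delta_{\nu_{ij}}\,dt,
\end{equation}
where $G_t'(y)=\sqrt{2/(\pi t)}\,e^{-y^2/(2t)}$. Times $t\le h^2$ contribute $O(h)$. For $t\ge h^2$, each survival probability is $\sqrt{2/(\pi t)}\,x_l+O(h^3t^{-3/2})$, and so
\begin{align*}
G_t'(x_i)\,\E\pi_{1+\nu_i}-G_t'(0)\pi_1&=-\frac{2\Delta_0}{\pi t}\sum_{j\ne i}x_j+O(h^2t^{-3/2}),\\
G_t(x_i)G_t'(x_j)\,\E\Delta_{\nu_{ij}}&=\frac{2\Delta_0}{\pi t}\,x_i+O(h^2t^{-3/2}).
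\end{align*}
Since $\int_{h^2}^\infty e^{-rt}\,dt/t=2\log(1/h)+O(1)$, these estimates and \eqnref{Z} give \eqnref{first}.

Now let $\xi_1=1$ and $\xi_j=0$, and let $\nu$ count the survivors among firms $3,\dots,N$. Conditioning on the survival of firm $2$ in \eqnref{U} gives
\[
\partial_jU_1-\partial_2U_1=\int_0^\infty e^{-rt}G_t(h)\,\E\Big[G_t'(x_2)\Delta_\nu-G_t'(0)\big\{(1-G_t(x_2))\Delta_\nu+G_t(x_2)\Delta_{\nu+1}\big\}\Big]dt.
\]
The substitution $u=h/\sqrt{2t}$ turns this into $2h\Lambda(h,\xi)/\sqrt\pi$. By \eqnref{Z} and \eqnref{label}, $\partial_jZ_1-\partial_2Z_1\ge-Ch^{3/2}$. Adding the two proves \eqnref{second}.
\end{proof}

To obtain condition (d) of Theorem \ref{thm:static}, we need $\Lambda$ to be positive. Let
\begin{equation}\label{xi}
\xi^{k}(z)=\big(1,\,z,\,\underbrace{\tfrac13,\dots,\tfrac13}_{k},\,0,\dots,0\big),\qquad \Lambda_k(\gamma)=\Lambda\big(0,\xi^k(1)\big).
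\end{equation}
The number $\Lambda_k(\gamma)$ does not depend on $N$. Since $|\Delta_m|\le1$, the integrand of $\Lambda$ is bounded by an absolute constant times $\min(1,u^{-2})$. We may therefore pass to limits in $h$, $z$ and $\gamma$ under the integral.

\begin{lemma}\label{lem:pos}
For each $\gamma\in(0,1)$, we have $\Lambda_k(\gamma)>0$ for all large $k$. Moreover, $\Lambda_0(\gamma)$ has a positive limit as $\gamma\uparrow1$.
\end{lemma}

\begin{proof}
Here $\nu$ is binomial with parameters $k$ and $w=\erf(u/3)$. For fixed $\gamma$, \eqnref{pi} gives $|\Delta_m|\le C/((m+1)(m+2))$. Since
\[
\E\frac1{(\nu+1)(\nu+2)}\le\frac1{(k+1)(k+2)w^2},
\]
the range $u\ge1$ contributes $O(k^{-2})$ to $\Lambda_k$. On $u\le1$ we change variables to $w$. Put
\[
\psi_1(w)=\frac{\erf(u)^2}{u^2}\frac{du}{dw},\qquad \psi_2(w)=\frac{\erf(u)(1-e^{-u^2})}{u^2}\frac{du}{dw},
\]
and extend both by zero for $w>\erf(1/3)$. They are bounded, with limits $6/\sqrt\pi$ and $0$ at $w=0$. Then
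\[
(k+1)\Lambda_k=\sum_{m=0}^k\int_0^1\big[(\Delta_m-\Delta_{m+1})\psi_1(w)-\Delta_m\psi_2(w)\big]\beta_{k,m}(w)\,dw+O(k^{-1}),
\]
where $\beta_{k,m}(w)=(k+1)\binom kmw^m(1-w)^{k-m}$. This is a probability density with mean $(m+1)/(k+2)$, so for fixed $m$ it concentrates at zero as $k\to\infty$. Because $\sum_m|\Delta_m|<\infty$, dominated convergence gives
\[
(k+1)\Lambda_k\longrightarrow\frac6{\sqrt\pi}\sum_{m\ge0}(\Delta_m-\Delta_{m+1})=\frac{6\Delta_0}{\sqrt\pi}>0.
\]

As $\gamma\uparrow1$, \eqnref{pi} gives $\Delta_0\to\pi_1$ and $\Delta_1\to0$. Hence
\[
\Lambda_0(\gamma)\longrightarrow\pi_1\int_0^\infty\erf(u)\big(e^{-u^2}-1+\erf(u)\big)\frac{du}{u^2}.
\]
This is positive because $1-\erf(u)<e^{-u^2}$ for $u>0$.
\end{proof}

\subsection{Nonexistence of Equilibrium}

\begin{theorem}\label{thm:main}
Consider the dynamic Bertrand game with linear demand and independent shocks of equal positive volatility. For every $r>0$ and $\gamma\in(0,1)$, there is an $N_0(\gamma,r)$ such that
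\[
\inf_p\mathcal G(x,p)>0\qquad\text{for all }N\ge N_0(\gamma,r)\text{ and all }x\in(0,\infty)^N,
\]
where the infimum is over all profiles of pure stationary Markov strategies. In particular, there is no Markov perfect equilibrium in such strategies. Furthermore, there is a $\bar\gamma(r)<1$ such that one can take $N_0(\gamma,r)=3$ whenever $\bar\gamma(r)<\gamma<1$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:gen}, it suffices to rule out generalized solutions. Since these restrict to faces, the last assertion need only be proved for $N=3$. Suppose, then, that generalized solutions exist along a sequence of one of the following two kinds:
\begin{itemize}
\item $\gamma$ is fixed and $N\to\infty$. We then fix $k$ with $\Lambda_k(\gamma)>0$, and take $N\ge k+3$.
\item $N=3$ and $\gamma\uparrow1$. We then take $k=0$.
\end{itemize}
In both cases $\kappa\to0$ and $\eta/N\asymp\kappa$, where $\asymp$ means equality up to bounded factors. Also $\Delta_0$ is bounded away from zero. By Lemma \ref{lem:pos}, $\Lambda_k(\gamma)$ tends to some $\Lambda^\star>0$.

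We look for a state that satisfies Theorem \ref{thm:static}. Label the firms as in Proposition \ref{prop:expand}, and take $c=\nabla V(h\xi)$ with $\xi=\xi^k(z)$ and $z\in[\frac34,\frac54]$. Put $s_0=s-\ell\sum_j\xi_j$. Since $\theta_J|J|\le1$, \eqnref{first} gives
\begin{equation}\label{Sexp}
S_i^J=s_0+(1+\theta_J|J|)\ell\xi_i+O(h),\qquad S_i=s_0+(2-\kappa)\ell\xi_i+O(h).
\end{equation}
The errors are uniform along the sequence, and $h/\ell\to0$ uniformly as $h\to0$.

\emph{Condition (a).} By \eqnref{lstar}, we need a common zero of the continuous functions
\[
F_1(z,h)=S_1-S_2,\qquad F_2(z,h)=\frac1N\sum_j(S_1-S_j)-(2+\theta)\frac\eta N(1-S_1).
\]
By \eqnref{Sexp}, $F_1=(2-\kappa)\ell(1-z)+O(h)$. The first term of $F_2$ is $(2-\kappa)\ell(1-\bar\xi)+O(h)$, where the average $\bar\xi$ of the $\xi_j$ is at most $31/36$. We can therefore fix $h_0>0$, the same along the sequence, such that for $0<h\le h_0$:
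\begin{itemize}
\item $F_1(\frac34,h)>0>F_1(\frac54,h)$;
\item the first term of $F_2$ lies in $[\ell/10,3\ell]$, and $(1-s)/2\le1-S_1\le1$.
\end{itemize}
Far enough along the sequence, $F_2(\cdot,h_0)>0$. For each term of the sequence, $F_2(\cdot,h_1)<0$ when $h_1>0$ is small enough. The Poincar\'e--Miranda theorem, applied on $[\frac34,\frac54]\times[h_1,h_0]$, gives a common zero. We fix this $(z,h)$.

From $F_2=0$ we get $\ell\asymp\kappa$. Hence $h\to0$ and $h=o(\ell)=o(\kappa)$. From $F_1=0$ we then get $z\to1$. Thus $\lambda^\star=s_0+2\ell+o(\ell)$, which tends to $s$. We check the remaining conditions far along the sequence.

\emph{Condition (b).} Take $a=s_0-\ell/10>0$ and $b=s_0+3\ell/4$. For $j\ge3$, \eqnref{Sexp} places $S_j^J$ in $[s_0-o(\ell),\,s_0+2\ell/3+o(\ell)]$, which lies in $[a,b]$. For $i=1,2$, it gives $S_i^J\ge s_0+\ell-o(\ell)>b$. Finally, $2b-a=s_0+8\ell/5\le\lambda^\star$.

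\emph{Condition (c).} If $\xi_l=0$, then $K_{li}=0$. For the other $k+2$ firms, \eqnref{first} gives $K_{li}=\kappa\ell\xi_l+O(h)=o(\kappa)$. Since $1-\lambda^\star\to1-s>0$, the condition holds.

\emph{Condition (d).} We have
\[
K_{12}=\kappa e_{12}+\theta\sum_{j\ge3}(e_{12}-e_{1j}),
\]
and $e_{12}=\ell+O(h)>0$. The $k$ terms with $\xi_j=1/3$ are $O(h)$ by \eqnref{first}. To the others we apply \eqnref{second}, noting that $\Lambda(h,\xi)\to\Lambda^\star$. This gives
\[
K_{12}\ge\theta h\Big[(N-2-k)\Big(\frac{2\Lambda^\star}{\sqrt\pi}-o(1)\Big)-Ck\Big].
\]
The right side is eventually positive, in the first case because $N\to\infty$ and in the second because $k=0$.

By Theorem \ref{thm:static}, the $N$-firm game $\Gamma(\nabla V(h\xi))$ has no equilibrium. This is an open property of the matrix, and $\nabla V$ is continuous on the closed orthant. So $\Gamma(\nabla V(x))$ has no equilibrium for all $x$ in a nonempty open subset of $(0,\infty)^N$. This contradicts Definition \ref{def:gen}.
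\end{proof}

\subsection{Discussion of the Nonexistence Result}

The states found in the proof are endgames with two leaders of nearly equal size and a fringe of smaller firms. A leader has more to gain from outlasting its rivals, so its shadow cost exceeds that of the fringe by an amount of order $h\log(1/h)$. Markups over shadow cost are of order $\kappa$, which is small when there are many firms or the goods are close substitutes. When the two quantities balance, both leaders are about to withdraw and wait. Lemma \ref{lem:pos} shows that firm $1$ then gains more from a sale by the other leader than from a sale by one of the smallest firms. This produces the cycle of Section \ref{sec:static}.

A hypothetical equilibrium may behave in an unknown and asymmetric way at large capacities. To the order that matters for condition (d), this behavior enters only through the numbers $\omega_{ij}$, and the labeling in \eqnref{label} gives their contribution the required sign. The noise carries the state to these endgames with positive probability, which is why no interior initial state escapes the theorem. That probability may be very small, and we do not estimate $\inf_p\mathcal G(x,p)$.

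\section{Markets in Which an Equilibrium Exists}\label{sec:exist}

Standard fixed point methods show that the failure in Theorem \ref{thm:main} depends on both the number of firms and the choice of price as the strategic variable.

\begin{prop}\label{prop:exist}
With the shocks of Section \ref{sec:diff}, a Markov perfect equilibrium exists in each of the following cases:
\begin{enumerate}
\item $N=2$, $r\ge72$, and $\gamma\in(0,1)$ is arbitrary;
\item $N$ and $r$ are arbitrary, and $\gamma$ is small enough in terms of them;
\item $N$, $r$ and $\gamma\in(0,1)$ are arbitrary, but the firms choose quantities $q_i\in[0,1]$ and receive the prices $1-q_i-\gamma\sum_{j\ne i}q_j$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix \ref{app:exist}.
\end{proof}

In the original units, the condition in (i) is $r\sigma^2\beta^2\ge72\alpha^2$. For such parameters and sufficiently close substitutes, a Markov perfect equilibrium therefore exists if and only if $N\le2$. In particular, the number three in Theorem \ref{thm:main} cannot be lowered. Part (ii) shows that $N_0(\gamma,r)$ must tend to infinity as $\gamma\downarrow0$. Part (iii) shows that the Cournot version of the same market has an equilibrium throughout. There a firm cannot change its rivals' current sales, so the externalities $e_{ij}$ drop out of its best response.

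\section{Conclusion}\label{sec:conc}

We have shown that the dynamic Bertrand game with linear demand and independent shocks of equal volatility has no pure stationary Markov equilibrium when there are many firms, or when three or more firms sell close substitutes. These are the markets that \cite{LS} identifies as best for consumers. Noise makes the value functions continuously differentiable, but their gradients must then pass through values at which the instantaneous price game has no pure equilibrium. An exact equilibrium analysis of these markets needs a larger class of strategies, or a different model of demand.

Several questions remain. Our proof does not treat correlated shocks, randomized prices, or strategies that depend on time or history. It holds $\gamma$ fixed as $N$ grows, so it does not cover the mean field scaling of \cite{GM}, in which $\gamma$ is of order $1/N$. It would be of interest to find the growth rate of $N_0$ as $\gamma\downarrow0$, and to decide whether the duopoly has an equilibrium for all parameter values.

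\appendix

\section{Proof of Lemma \ref{lem:res}}\label{app:res}

(i) The map $x\mapsto Q_t(x,\cdot)$ is smooth on $[0,\infty)$ in total variation. Gaussian scaling gives
\[
\int y^a\,|\partial_x^lQ_t(x,dy)|\le Ct^{-l/2}(x+\sqrt t)^a,\qquad l\le3,
\]
where $y^0=1$. The claim follows by taking products and using $|y|^{1/2}\le\sum_jy_j^{1/2}$.

(ii) The density and the atom of $\partial_xQ_t$ each have total variation at most $2\varphi_t(0)$, and $\int_0^\infty4e^{-\rho t}\varphi_t(0)\,dt=\sqrt{8/\rho}$. This gives the gradient bound, and dominated convergence gives continuity on the closed orthant. By (i),
\[
|\nabla P_tf(x)-\nabla P_tf(y)|\le C\|f\|\min\big(t^{-1/2},|x-y|\,t^{-1}\big)\le C\|f\|\,|x-y|^{1/2}t^{-3/4},
\]
which we integrate against $e^{-rt}$.

(iii) The function $u_\epsilon=R_\rho P_\epsilon f=P_\epsilon u$ is smooth on the closed orthant, with bounded derivatives. Since $\partial_tQ_t=\frac12\partial_x^2Q_t$ and $\partial_x^2Q_t(0,\cdot)=0$, it satisfies
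\[
\rho u_\epsilon-\frac12\sum_{j\in I(x)}\partial_j^2u_\epsilon=P_\epsilon f.
\]
It\^o's formula proves the claim for the pair $(u_\epsilon,P_\epsilon f)$. As $\epsilon\downarrow0$, we have $P_\epsilon f\to f$ boundedly and a.e., by Lebesgue differentiation on each open face. Hence $u_\epsilon\to u$ and $\nabla u_\epsilon\to\nabla u$, boundedly and pointwise. By Girsanov's theorem, the law of $X(t)$ is absolutely continuous with respect to $\mu$ for $t>0$, so we may pass to the limit.

(iv) Take $\rho=r+32N^2$. By (ii), the map
\[
w\mapsto R_\rho\big(f+(\rho-r)u-b\cdot\nabla w\big)
\]
is a contraction of $C_b^1$, with constant $1/2$ in the norm $\max(\|w\|,\max_j\|\partial_jw\|)$. Its fixed point $w$ has norm at most $C\|f\|$. By (iii),
\[
w(x)=\E_x^b\int_0^\infty e^{-\rho t}\big(f+(\rho-r)u\big)(X(t))\,dt.
\]
This equals $u(x)$, by the resolvent identity for the process with drift $-b$. The resolvent identity for $P_t$ then gives $u=R(f-b\cdot\nabla u)$. Uniqueness follows from (iii) with $\rho=r$. \hfill$\blacksquare$

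\section{Proof of Proposition \ref{prop:exist}}\label{app:exist}

We use the following form of the usual existence argument; compare \cite{BF,HLP}. It applies to both price and quantity competition, since \eqnref{eval} and \eqnref{compare} require only bounded revenues and sales rates in $[0,1]$.

\begin{lemma}\label{lem:schauder}
Suppose that $|\partial_jV_i^p|\le L$ for all Markov profiles. Suppose also that, for every set of firms in business, the static game has an equilibrium that depends continuously on $c$ in $\{|c_{ij}|\le L\}$. Then there is a Markov perfect equilibrium that plays these static equilibria at $c=\nabla V^p(x)$.
\end{lemma}

\begin{proof}
By \eqnref{eval} and Lemma \ref{lem:res}, all the fields $\nabla V^p$ satisfy a common H\"older bound. The matrix fields with that bound and with entries in $[-L,L]$ form a convex set, which is compact for locally uniform convergence. Map a field $c(\cdot)$ in this set to $\nabla V^p$, where $p(x)$ is the selected equilibrium for $c(x)$ among the firms in $I(x)$.

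If $c^n\to c$, then sales rates and revenues converge pointwise. Every subsequential limit of $(V^{p^n},\nabla V^{p^n})$ therefore solves the equations of Lemma \ref{lem:res}(iv) for the limiting profile. By uniqueness, the map is continuous. It has a fixed point by the Schauder--Tychonoff theorem. There the integrand in \eqnref{compare} is nonpositive for every deviation of firm $i$.
\end{proof}

Some bound $L$ always exists, by Lemma \ref{lem:res}(iv). A single firm has a unique optimal price, continuous in $c_{11}$. This gives the existence statement in Proposition \ref{prop:mono}.

\emph{Part (i).} For any profile, let $L_p=\max_{i,j}\|\partial_jV_i^p\|$. By \eqnref{eval} and Lemma \ref{lem:res}(ii), $L_p\le\frac13(\frac14+2L_p)$. So we may take $L=1/4$.

Write $y_i=1-p_i$, and fix $y_j\in[\frac14,1]$. If firm $i$ sells $q$, its rival sells $(y_j-\gamma q)^+$, and
\[
\Pi_i=q(1-c_{ii}-q)-(\gamma q-e_{ij})(y_j-\gamma q)^+.
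\]
Both quadratic pieces are concave, and at the kink the slope falls by $\gamma(y_j-e_{ij})\ge0$. So $\Pi_i$ is concave in $q$. Using $y_i=q+\gamma(y_j-\gamma q)^+$ for $q>0$, we find the best response
\[
y_i=T_i(y_j)=\min\Big\{1,\ \frac{1-S_i+\gamma y_j}2,\ \max\Big(\frac{y_j}\gamma,\frac{1-c_{ii}}2\Big)\Big\}.
\]
When it is optimal not to sell, this formula gives a price with zero demand.

Since $|S_i|\le1/2$, each $T_i$ maps $[\frac14,1]$ continuously into itself. So the system $y_1=T_1(y_2)$, $y_2=T_2(y_1)$ has a solution. In logarithmic coordinates $T_i$ has slope in $[0,1]$, and slope $1$ only where $T_i(y)=y/\gamma$. Two distinct solutions would force slope $1$ for both maps between them. Then $y_1=y_2/\gamma$ and $y_2=y_1/\gamma$, which is impossible. The solution is thus unique, hence continuous in $c$, and Lemma \ref{lem:schauder} applies.

\emph{Part (ii).} With $n$ firms in business, the equations in Lemma \ref{lem:foc}(iii) read
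\[
(2+\theta)(1-\gamma)q_i+\gamma\sum_jq_j=1-S_i,\qquad \theta=\frac\gamma{1+(n-2)\gamma},
\]
where $q_i=D_i$. Their solution is affine in $c$ and smooth in $\gamma$ near $0$. Put $q_j=0$ for $j\notin I(x)$, and let $H_i^\gamma(x,c)$ be the payoff in \eqnref{payoff} at these quantities and the prices $p_i=1-q_i-\gamma\sum_{j\ne i}q_j$. It is polynomial in $c$.

By Proposition \ref{prop:mono}, the equation $V=RH^\gamma(\cdot,\nabla V)$ is solved at $\gamma=0$ by $V_i=v_M(x_i)$. Its linearization there is $U_i\mapsto U_i+R(q\cdot\nabla U_i)$. This is invertible on $C_b^1$: for a right side $g$, apply Lemma \ref{lem:res}(iv) to $U_i-g$ with $f=-q\cdot\nabla g$. The implicit function theorem gives a nearby solution for small $\gamma>0$. Its firms in business have positive demands and prices in $[\frac14,\frac{3+s}4]$.

After any deviation, $\lambda\ge1-\gamma N>\frac{3+s}4$, so all rivals remain active. A firm's payoff is therefore a concave quadratic in its own price until its demand vanishes, and constant afterwards. The first-order conditions thus give a static equilibrium at every state. By Lemma \ref{lem:res}(iv) and \eqnref{compare}, the profile is a Markov perfect equilibrium.

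\emph{Part (iii).} The equilibria of the static quantity game are the maximizers on $[0,1]^n$ of the strictly concave potential
\[
\sum_i(1-c_{ii}-q_i)q_i-\gamma\sum_{i<j}q_iq_j.
\]
The maximizer is unique and continuous in $c$, so Lemma \ref{lem:schauder} applies. \hfill$\blacksquare$

\end{document}
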